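# Combining Truth Detectors on Theory-Laden Data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that a science has been divided into fields, and that each field has a specialist who is sure to arrive at the truth about it. A generalist would like to arrive at the truth about all the fields together. If truth and evidence are independent of the inquirer, she need only show the data to every specialist and refer each question to one who is competent to answer it.

Kelly and Glymour [9] study inquiry in which truth and evidence depend on a *conceptual scheme* chosen by the inquirer. They distinguish three standards of success. Detection *simpliciter* asks that the inquirer's verdicts eventually be correct for whichever scheme she holds. *Truth-stable* detection asks also that the verdicts converge, and *scheme-stable* detection asks that the scheme converge. For finitely many schemes and countably many possible worlds, they characterize the problems solvable under each standard.

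Their theorems concern one hypothesis at a time. In their concluding section they observe that the realist passage from single hypotheses to whole theories, which they cite from Osherson and Weinstein [11, Proposition 80], breaks down in their setting. Different specialists may insist on different schemes, and the generalist can hold only one at a time.

This paper determines how much of that passage survives. Assign to each hypothesis a finite committee of fields containing it. Call the assignment a *$q$-quorum* if any $q$ committees have a common member. Suppose that there are $n\ge2$ schemes and countably many fields. We prove that success on each field guarantees success on the whole under exactly the following conditions.

| Standard of success | Necessary and sufficient condition on the fields |
|---|---|
| simpliciter | there is an $n$-quorum |
| truth-stable | there is a $(2n-1)$-quorum |
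| scheme-stable | there is an $n$-quorum using finitely many fields in all |

When the condition holds, we construct the generalist from the specialists, with no restriction on the possible worlds. When it fails, we construct a system with countably many worlds in which every field has a reliable specialist and no generalist of any kind succeeds.

In particular, a finite theory can be discovered if every $n$ of its hypotheses can be discovered together. For truth-stable success the number is $2n-1$, and neither number can be lowered. For infinite theories no number suffices, even with two schemes.

The restriction to countably many fields marks a limit of the usual axioms of set theory. The continuum hypothesis allows it to be dropped from all three theorems. Under an axiom shown consistent by Carlson [3], it cannot be dropped from the first.

The closest earlier results known to us are the realist equivalence and the observation in [9] just mentioned. The relativistic programme is developed further in [7] and [10], but we know of no earlier criterion for combining relativistic detectors. Apsītis, Freivalds, Simanovskis and Smotrovs [1] find sharp numbers of a similar kind for unions of classes of functions. They enlarge the set of possible worlds, whereas we fix the worlds and enlarge the set of questions. Intersecting committees are a familiar device in distributed computing [4]. An independence result for a different, statistical model of learning appears in [2].

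Section 2 gives the definitions. Section 3 supplies the tools for building generalists and counterexamples. Section 4 proves the three characterizations and then examines infinitely many schemes and uncountably many fields. Section 5 derives the numerical bounds and separations, and Section 6 draws some morals.

## 2. Notation and Definitions

### 2.1 Sequences and Ideals

$x[m]$ = the initial segment of $x$ of length $m$.

A *text* for a set $L$ is an $\omega$-sequence whose range is $L$.

An *ideal* on a countably infinite set is a family of subsets that is closed under subsets and finite unions, contains all finite sets, and omits the whole set. Fin is the ideal of finite subsets of $\omega$. Every ideal extends to a maximal one, which contains each set or its complement.

We will use the following fact twice. Given countably many members of an ideal, some infinite set meets each of them finitely. To obtain it, choose distinct points, the $i$th lying outside the first $i$ members.

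### 2.2 Relativistic Systems

Fix a countably infinite set $H$ of *hypotheses* and a countably infinite supply of *data strings*.

A *relativistic system* consists of a nonempty set $C$ of *schemes* and a set $F$ of *worlds* (the worlds-in-themselves of [9]). Each $f\in F$ and $c\in C$ determine

- a nonempty set $ev(f,c)$ of data strings, and
- a truth value $tv(s,f,c)\in\{\mathbf T,\mathbf F,\mathbf U\}$ for each $s\in H$.

An *$n$-scheme system* has $C=\{1,\dots,n\}$. A system is *countable* if $F$ is.

In our examples the data strings are distinct from the hypotheses and only $\mathbf T$ and $\mathbf F$ occur. To put an example in the format of [9], count the members of $ev(f,c)$ as well-formed, true and observable, and the hypotheses as well-formed and unobservable.

### 2.3 Reliable Discovery

A *method* $\delta$ maps each finite data sequence to a pair $(c,b)$, where $c\in C$ and $b:H\to\{\mathbf T,\mathbf F,\mathbf U\}$. Methods need not be computable.

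Let $e=e_0,e_1,\dots$ be a data sequence, and write $\delta(e[m])=(c_m,b_m)$.

> $e$ is a *presentation for* $\delta,f$ $\Leftrightarrow$ $e_m\in ev(f,c_m)$ for all $m$, and $\{e_m:c_m=c\}=ev(f,c)$ for each $c$ chosen infinitely often.

Let $S\subseteq H$.

> $\delta$ *discovers* $S$ $\Leftrightarrow$ for every $f\in F$, every presentation for $\delta,f$, and every $s\in S$, we have $b_m(s)=tv(s,f,c_m)$ for all but finitely many $m$.
>
> $\delta$ discovers $S$ *truth-stably* $\Leftrightarrow$ in addition, on each such presentation, $b_m(s)$ converges for each $s\in S$.
>
> $\delta$ discovers $S$ *scheme-stably* $\Leftrightarrow$ $\delta$ discovers $S$ and, on each such presentation, $c_m$ converges.

Scheme-stable discovery implies truth-stable discovery. When $S$ is a singleton, these are the three notions of detection in [9]. Different hypotheses may be settled at different times, as in the AE convergence of [8]. Nothing would therefore change if a method answered only the first $m$ hypotheses at stage $m$.

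### 2.4 Quorums

Throughout, $S$ is a nonempty subset of $H$, and $\mathcal P$ is a family of subsets of $H$, called *fields*.

> A *$q$-quorum* for $S$ over $\mathcal P$ assigns to each $s\in S$ a finite set $Q(s)\subseteq\{P\in\mathcal P:s\in P\}$, so that $Q(s_1)\cap\dots\cap Q(s_q)\ne\emptyset$ for all $s_1,\dots,s_q\in S$.

The sets $Q(s)$ are the *committees*. Whenever we speak of $q$ committees, repetitions are allowed. The quorum is *finite* if $\bigcup_sQ(s)$ is finite.

## 3. Scheduling and Obstruction Lemmas

### 3.1 Scheduling Specialists

Fix a quorum for $S$, and let $I=\bigcup_sQ(s)$. Suppose that each $P\in I$ has a method $\delta_P$ that discovers it. We identify $P$ with $\delta_P$ and call it a *member*.

A *chair* is a method that simulates all the members. Each member has a private data sequence, initially empty, and *requests* the scheme that it chooses on that sequence. A scheme is *quorate* if every committee has a member requesting it. At each stage the chair does the following.

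1. It chooses a quorate scheme $c$, by some rule depending on the past.
2. It answers each $s\in S$ as the first member of $Q(s)$ requesting $c$ does. Its other answers are arbitrary.
3. It reads a datum and *serves* every member requesting $c$. A member served under $c$ for the $i$th time appends to its sequence the $i$th datum that the chair has read under $c$.

The datum required in step 3 is available, since a member is served under $c$ at most once for each visit of the chair to $c$.

**Lemma 3.1:** On a presentation for a chair and $f$, each member served infinitely often receives a presentation for itself and $f$. Every chair discovers $S$.

*Proof:* A member served under $c$ receives an element of $ev(f,c)$. If it is served infinitely often under $c$, then the chair chooses $c$ infinitely often. So the chair reads all of $ev(f,c)$ under $c$ and passes all of it on.

Now fix $s\in S$. Each member of $Q(s)$ either makes finitely many conjectures or receives a presentation. In both cases only finitely many of its conjectures are wrong about $s$. Each error of the chair about $s$ copies one of these conjectures. No conjecture is copied at two stages, because its author is served immediately. Since $Q(s)$ is finite, the chair errs about $s$ finitely often. ■

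**Lemma 3.2:** Let $G\subseteq I$, and let $K\subseteq C$ be finite and nonempty. Suppose that every member of $G$ requests a scheme in $K$, and that any $|K|$ committees have a common member in $G$. Then some scheme in $K$ is quorate.

*Proof:* Otherwise choose, for each $c\in K$, a committee none of whose members requests $c$. A member of $G$ common to these committees requests no scheme in $K$, which is a contradiction. ■

### 3.2 Obstructions

An *obstruction of width $q$* consists of an ideal $\mathcal I$ on $\omega$ and functions $a_1,\dots,a_q:\omega\to S$ such that

> **(O1)** for each $P\in\mathcal P$ there is a $j$ with $a_j^{-1}(P)\in\mathcal I$, and
>
> **(O2)** for each $j$ and each $u\in H$, either $a_j^{-1}(\{u\})$ or its complement is in $\mathcal I$.

The obstruction is *anchored* if $a_1$ is constant.

**Lemma 3.3:** If there is no finite $q$-quorum for $S$ over $\mathcal P$, then there is an obstruction of width $q$. If there is no $q$-quorum at all, there is an anchored one. In both cases we may take $\mathcal I=\mathrm{Fin}$ when $\mathcal P$ is countable.

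*Proof:* see Appendix. ■

### 3.3 Ladders

An obstruction will supply the truth values in a counterexample. The next definition supplies the data. Fix $n$. A *label* is a pair $(k,j)\in\omega\times\{1,\dots,n\}$, with *index* $k$ and *type* $j$.

A *ladder* for an ideal $\mathcal I$ is a family $\mathcal L$ of nonempty sets of data strings, each carrying at most one label, with the following properties.

> **(L1)** For each $A\in\mathcal I$ there is a function $\varphi_A$ on finite sequences that converges on every text for every $L\in\mathcal L$. Its limit is the label of $L$ if $L$ has a label with index in $A$, and is $*$ otherwise.
>
> **(L2)** Let $W_1,\dots,W_n$ be sets of finite sequences. Suppose that, for each $j$, every text for a set of type $j$ has infinitely many initial segments in $W_j$. Then some text for an unlabelled set has infinitely many initial segments in each of $W_1,\dots,W_n$.

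**Lemma 3.4:** (a) Fin has a countable ladder. (b) Under the continuum hypothesis (CH), every ideal on $\omega$ has a ladder.

*Proof:* Part (a) adapts Gold's argument about finite sets and an infinite superset [5]. Give $\{0,\dots,nk+j-1\}$ the label $(k,j)$, and let $\omega$ be the only unlabelled set.

For (L1), let $\varphi_A(\sigma)$ be the label of $\{0,\dots,\max\sigma\}$ if $\sigma$ is nonempty and that label has index in $A$. Otherwise let it be $*$. Since $A$ is finite, $\varphi_A$ converges to $*$ on texts for $\omega$. On labelled sets it has the required limit once the greatest element has appeared.

For (L2), take any finite sequence $\sigma$ and any $j$. Choose a set $\{0,\dots,m\}$ of type $j$ that includes the range of $\sigma$, with $m\ge|\sigma|$. Extend $\sigma$ to a text for this set. That text has an initial segment in $W_j$ which properly extends $\sigma$ and lists the whole set. Repeat the step, cycling through the values of $j$. The result is the required text for $\omega$.

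For (b), see Appendix. ■

We need one convention for running a method $\delta$ on a text $x$ for $L$. Answer the $i$th visit of $\delta$ to each scheme with the $i$th entry of $x$, and call the resulting sequence $e^x$. Then $e^x$ is a presentation for $\delta$ and any world whose evidence is $L$ under every scheme. Since $e^x[m]$ depends only on $x[m]$, we may define
$$\delta^*(x[m])=\delta(e^x[m]).$$
Conversely, when $C$ is finite, every presentation for such a world is a text for $L$, because some scheme is chosen infinitely often.

## 4. Characterization Theorems

Each of the three theorems lists three equivalent conditions. The implication (b) ⇒ (c) is immediate in every case. The implication (a) ⇒ (b) never uses the countability of $\mathcal P$.

In proving (c) ⇒ (a), we work with an arbitrary obstruction and an arbitrary ladder for its ideal. Each set in the ladder contributes finitely many worlds. So by Lemmas 3.3 and 3.4(a), the counterexample can be taken countable when $\mathcal P$ is countable.

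### 4.1 Combination Simpliciter Characterized

**Theorem 4.1:** Let $n\ge1$ and let $\mathcal P$ be countable. The following are equivalent.

(a) There is an $n$-quorum for $S$ over $\mathcal P$.

(b) In every $n$-scheme system in which each field is discoverable, $S$ is discoverable.

(c) In every countable $n$-scheme system in which each field is scheme-stably discoverable, $S$ is discoverable.

*Proof:* (a) ⇒ (b). By Lemma 3.2 with $G=I$ and $K=C$, there is always a quorate scheme. Let the chair choose the least one, and apply Lemma 3.1.

(c) ⇒ (a). Suppose that there is no $n$-quorum. Take an anchored obstruction $\mathcal I,a_1,\dots,a_n$, where $a_1$ has constant value $s$, and a ladder $\mathcal L$ for $\mathcal I$. Each $L\in\mathcal L$ contributes worlds whose evidence is $L$ under every scheme.

- If $L$ is unlabelled, it contributes one world, in which all values are $\mathbf T$.
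- If $L$ has index $k$, it contributes $2^{n-1}$ worlds. In each, $s$ is $\mathbf F$ under scheme 1. For each $c\ge2$, the value of $a_c(k)$ under $c$ is chosen freely from $\{\mathbf T,\mathbf F\}$. All other values are $\mathbf T$.

*Each field $P$ is scheme-stably discoverable.* Choose $c$ with $A=a_c^{-1}(P)\in\mathcal I$. If $c=1$, then $s\notin P$, so it suffices to stay in scheme 1 and answer $\mathbf T$ throughout.

If $c\ge2$, apply $\varphi_A$ to the data. When it gives $*$, choose $c$ and answer $\mathbf T$ throughout. When it gives a label, choose scheme 1, answer $\mathbf F$ to $s$, and answer $\mathbf T$ to everything else. By (L1), this method converges. If $\varphi_A$ converges to a label, the final answers are correct. If it converges to $*$, then either $L$ is unlabelled or its index $k$ satisfies $a_c(k)\notin P$. Either way, all of $P$ is true under $c$.

*$S$ is not discoverable.* Suppose that $\delta$ discovers $S$. Let $x$ be a text for a set $L$ of index $k$. Then $e^x$ is a presentation for all the worlds contributed by $L$. For each $c\ge2$, two of these worlds disagree about $a_c(k)$ under $c$, so $\delta$ chooses $c$ only finitely often. Hence $\delta$ eventually stays in scheme 1 and answers $\mathbf F$ to $s$.

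Apply (L2) with every $W_j$ equal to $\{\sigma:\delta^*(\sigma)\text{ answers }\mathbf F\text{ to }s\}$. We obtain a text for an unlabelled set on which $\delta^*$ answers $\mathbf F$ to $s$ infinitely often. In the corresponding world all these answers are errors. ■

For $n=1$, condition (a) says just that the fields cover $S$. This is the realist equivalence.

### 4.2 Truth-Stable Combination Characterized

#### 4.2.1 Example: Three Hypotheses and Two Schemes

The chair just constructed may alternate between schemes that give a hypothesis different values, even when every member is truth-stable. The following system shows that this can be unavoidable. Each cell lists the values of three hypotheses $t,a_1,a_2$, followed by the evidence.

| | scheme 1 | scheme 2 |
|---|---|---|
| $f$ | T T T / {0} | F T T / {0} |
| $f_1$ | T F T / {0} | F T T / {0, 1} |
| $f_2$ | T T T / {0, 2} | F T F / {0} |

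Every pair is truth-stably discoverable. For $\{t,a_2\}$, stay in scheme 1. For $\{t,a_1\}$, stay in scheme 2. For $\{a_1,a_2\}$, alternate between the schemes and answer $\mathbf T$ until a nonzero datum identifies the world, and then settle in one scheme.

Now feed only zeros to a method for all three. If it settles in scheme $c$, it fails in $f$ or in $f_c$. If it never settles, then its answers about $t$ cannot be both convergent and eventually correct in $f$.

The device of revealing a world only under another scheme comes from Section 5 of [9]. In the general construction we arrange $n$ schemes in a row, with one hypothesis for each scheme and one for each of the $n-1$ boundaries between neighbours.

#### 4.2.2 Characterization Theorem for Truth-Stable Combination

**Theorem 4.2:** Let $n\ge2$ and let $\mathcal P$ be countable. The following are equivalent.

(a) There is a $(2n-1)$-quorum for $S$ over $\mathcal P$.

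(b) In every $n$-scheme system in which each field is truth-stably discoverable, so is $S$.

(c) The same holds in every countable $n$-scheme system.

*Proof:* (a) ⇒ (b). Choose truth-stable members, and make the following definitions.

> A *caucus* is a pair $(G,K)$, with $G\subseteq I$ and $\emptyset\ne K\subseteq C$, such that any $2|K|-1$ committees have a common member in $G$.
>
> $(G,K)$ is *in session* $\Leftrightarrow$ every member of $G$ currently requests a scheme in $K$.
>
> A *subcaucus* of $(G,K)$ is a caucus $(G',K')$ with $G'$ a finite subset of $G$ and $K'\subsetneq K$.

The pair $(I,C)$ is a caucus and is always in session. Since $I$ is countable, each caucus has countably many subcaucuses. List them so that each occurs infinitely often. The chair executes RUN$(I,C)$, defined as follows.

> **RUN$(G,K)$:** Repeat these two steps forever.
>
> (i) Conduct one stage under the least quorate scheme in $K$.
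>
> (ii) Take the next subcaucus $(G',K')$ on the list, if there are any. If it is in session, call RUN$(G',K')$.

After every stage, any call whose caucus is out of session is terminated, together with the calls beneath it. The deepest remaining call then resumes. Thus step (i) is executed only for a caucus in session, and Lemma 3.2 supplies the scheme. By Lemma 3.1, this chair discovers $S$.

Fix a presentation for the chair and a world $f$. Calls are nested at most $n$ deep, and the outermost is never terminated. Let RUN$(G,K)$ be the deepest call that is never terminated. Once it begins, $(G,K)$ stays in session and the chair chooses only schemes in $K$. Every call that it makes is terminated, so it works through its whole list. It follows that

> (∗) no subcaucus of $(G,K)$ is in session at all sufficiently late stages.

Otherwise such a subcaucus would eventually be called and never terminated.

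We claim that, in $f$, each $t\in S$ has the same value under all schemes in $K$. Since the chair's answers are eventually correct, this gives truth-stability.

Suppose that the claim fails for $t$. Then for some value $v$, both
$$K_1=\{c\in K:tv(t,f,c)=v\}\quad\text{and}\quad K_2=K-K_1$$
are nonempty. Consider a member of $G\cap Q(t)$. If it is served finitely often, its request is eventually constant. If it is served infinitely often, then by Lemma 3.1 its answers about $t$ converge and are eventually correct. In both cases, its requests are eventually confined to $K_1$ or eventually confined to $K_2$. Partition the finite set $G\cap Q(t)$ into $G_1$ and $G_2$ accordingly.

By (∗), neither $(G_1,K_1)$ nor $(G_2,K_2)$ is a caucus. So for $i=1,2$ there are $2|K_i|-1$ committees with no common member in $G_i$. Together with $Q(t)$, these make
$$(2|K_1|-1)+(2|K_2|-1)+1=2|K|-1$$
committees with no common member in $G$. This contradicts the fact that $(G,K)$ is a caucus.

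(c) ⇒ (a). Suppose that there is no $(2n-1)$-quorum. Take an anchored obstruction of width $2n-1$, and name its functions $t_1,\dots,t_{n-1},a_1,\dots,a_n$, where $t_1$ has constant value $t$. Let $\mathcal L$ be a ladder for its ideal $\mathcal I$.

*The base values.* For $k\in\omega$, $u\in H$ and $c\in C$, let $\beta_k(u,c)$ be $\mathbf T$ if the number of $j<c$ with $t_j(k)=u$ is even, and $\mathbf F$ otherwise. Then for $c<n$,
$$\beta_k(u,c)\ne\beta_k(u,c+1)\iff u=t_c(k).\tag{†}$$
In particular, $\beta_k(t,1)=\mathbf T$ and $\beta_k(t,2)=\mathbf F$.

By (O2), for each $u$ and $c$ there is a value $\beta_\infty(u,c)$ such that
$$D(u,c)=\{k:\beta_k(u,c)\ne\beta_\infty(u,c)\}\in\mathcal I.$$
Put $\beta_L=\beta_k$ if $L$ has index $k$, and $\beta_L=\beta_\infty$ if $L$ is unlabelled.

Each value $\beta_L(u,c)$ can be found in the limit from a text for $L$. Guess $\beta_k(u,c)$ when $\varphi_{D(u,c)}$ gives a label of index $k$, and guess $\beta_\infty(u,c)$ when it gives $*$. Call these guesses the *estimates*.

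*The worlds.* Each $L$ contributes a world $f_L$ with values $\beta_L$ and with evidence $L$ under every scheme. If $L$ has label $(k,j)$, call a scheme $c$ *tainted* for $L$ when

- $j=1$ and $\beta_k(t,c)=\mathbf T$, or
- $j\ne1$ and $\beta_k(t,c)=\mathbf F$.

Thus scheme 2 is untainted for sets of type 1, and scheme 1 is untainted for the other types.

For each tainted $c$, add a world $f_{L,c}$ that differs from $f_L$ in two respects. The value of $a_c(k)$ under $c$ is reversed. Also, a new data string, the *alarm* $\langle k,c\rangle$, is added to the evidence under those of $c-1$ and $c+1$ that belong to $C$. An alarm determines all the truth values of any world in which it occurs.

*Each field $P$ is truth-stably discoverable.* By (O1), fix $A\in\mathcal I$ of the form $a_c^{-1}(P)$ or $t_c^{-1}(P)$. If the method ever reads an alarm, it stays in scheme 1 and gives the correct values. Until then, it answers with the estimates for the scheme it chooses, and it chooses as follows.

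- If $\varphi_A$ gives a label, it chooses scheme 2 for type 1, and scheme 1 for the other types.
- If $\varphi_A$ gives $*$ and $A$ was taken to be $a_c^{-1}(P)$, it chooses $c$.
- If $\varphi_A$ gives $*$ and $A$ was taken to be $t_c^{-1}(P)$, it chooses $c$ at even stages and $c+1$ at odd stages.

We need only consider a presentation containing no alarm. This is a text for the underlying set $L$, so $\varphi_A$ and each estimate converge. One of the three cases therefore holds from some stage on.

In the first case the method settles in an untainted scheme, where the true values are given by $\beta_L$.

In the second case, either $L$ is unlabelled or its index $k$ satisfies $a_c(k)\notin P$. So $\beta_L$ gives the true values on $P$ under $c$.

In the third case the world is neither $f_{L,c}$ nor $f_{L,c+1}$, since either would have produced an alarm. So $\beta_L$ gives the true values under both schemes. Let $u\in P$. By (†), $\beta_k(u,c)=\beta_k(u,c+1)$ for every $k\notin A$. Taking $k$ outside $A\cup D(u,c)\cup D(u,c+1)$ gives the same equation for $\beta_\infty$. Hence the answers about $u$ converge and are eventually correct.

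*$S$ is not truth-stably discoverable.* Suppose that $\delta$ discovers $S$ truth-stably. Let $x$ be a text for a set $L$ of index $k$, and let $V$ be the set of schemes chosen infinitely often on $e^x$. By (†) and truth-stability in $f_L$, the set $V$ contains no two consecutive schemes.

Suppose that some $c\in V$ is tainted. Since $c-1,c+1\notin V$, the sequence $e^x$ is also a presentation for $\delta$ and $f_{L,c}$. But $f_L$ and $f_{L,c}$ disagree about $a_c(k)$ under $c$, so $\delta$ fails in one of them.

Hence every scheme in $V$ is untainted. So the answers about $t$ converge to $\mathbf F$ if $L$ has type 1, and to $\mathbf T$ otherwise. Let $W_1$ consist of the $\sigma$ on which $\delta^*$ answers $\mathbf F$ to $t$, and let $W_2,\dots,W_n$ each consist of those on which it answers $\mathbf T$. By (L2), there is a text for an unlabelled set on which both answers occur infinitely often. This contradicts truth-stability. ■

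### 4.3 Scheme-Stable Combination Characterized

**Theorem 4.3:** Let $n\ge2$ and let $\mathcal P$ be countable. The following are equivalent.

(a) There is a finite $n$-quorum for $S$ over $\mathcal P$.

(b) In every $n$-scheme system in which each field is scheme-stably discoverable, so is $S$.

(c) In every countable $n$-scheme system in which each field is scheme-stably discoverable, $S$ is truth-stably discoverable.

*Proof:* (a) ⇒ (b). Choose scheme-stable members, and let the chair always choose the least quorate scheme. On any presentation, each member's request converges, whether it is served finitely or infinitely often. There are finitely many members, so the set of quorate schemes is eventually constant. Hence the chair's scheme converges, and Lemma 3.1 gives correctness.

(c) ⇒ (a). Suppose that there is no finite $n$-quorum. If $S$ is finite, then there is no $n$-quorum at all, and the counterexample of Theorem 4.1 applies.

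Otherwise choose distinct $t_1,\dots,t_n\in S$. Let the *default values* make $t_c$ false under $c$, for each $c$, with all other values $\mathbf T$. Take an obstruction $\mathcal I,a_1,\dots,a_n$ and a ladder $\mathcal L$ for $\mathcal I$. Each $L\in\mathcal L$ contributes a world with the default values and with evidence $L$ under every scheme. If $L$ has label $(k,j)$, it also contributes a world that differs only in the value of $a_j(k)$ under $j$.

Given a field $P$, choose $c$ with $A=a_c^{-1}(P)\in\mathcal I$, and fix $c'\ne c$. Choose $c'$ when $\varphi_A$ gives a label of type $c$, and choose $c$ otherwise. Always answer with the default values. The scheme converges by (L1). A hypothesis in $P$ can depart from its default under $c$ only if $L$ has type $c$ and index in $A$. In exactly that case the method settles in $c'$, where the defaults are correct. So $P$ is scheme-stably discoverable.

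Suppose that $\delta$ discovers $S$. On a text for a set of type $j$, $\delta^*$ chooses $j$ only finitely often, since the two worlds for that set disagree there. Apply (L2) with $W_j=\{\sigma:\delta^*(\sigma)\text{ does not choose }j\}$. We obtain a text for an unlabelled set on which the scheme does not converge. Some $c$ is then chosen infinitely often and avoided infinitely often, so the eventually correct answers about $t_c$ do not converge. Thus $\delta$ is not truth-stable. ■

### 4.4 When C is Infinite

With infinitely many schemes, no guarantee remains unless one field already includes $S$. The example uses the conflict between waiting for a datum and moving on that appears in Section 4.1.5 of [9].

**Fact 4.4:** For each nonempty $S\subseteq H$ there is a countable system with $C=\omega$ in which $S$ is not discoverable, although every $P\subseteq H$ with $S\not\subseteq P$ is scheme-stably discoverable.

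*Proof:* List $S$ as $a_0,a_1,\dots$, with repetitions allowed. In world $f$, all values are $\mathbf T$ and the evidence is always $\{0\}$. World $f_c$ differs from $f$ only in making $a_c$ false under $c$. In world $g$, all values are $\mathbf F$ and the evidence is always $\{0,1\}$.

If $a_c\notin P$, stay in $c$, and answer $\mathbf T$ until a 1 appears and $\mathbf F$ afterwards. This discovers $P$.

Now feed only zeros to a method for $S$. If it chooses some $c$ infinitely often, it fails in $f$ or in $f_c$. If it chooses each scheme finitely often, then the zeros form a presentation for both $f$ and $g$, and it fails in one of these. ■

### 4.5 When There Are Uncountably Many Fields

Call $P$ *robustly discoverable* if $P\cup D$ is discoverable for every finite $D\subseteq H$. Consider the following principle.

> **($D_n$)** In every $n$-scheme system, if each partition of $H$ into two parts has a robustly discoverable part, then $H$ is discoverable.

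Its premise makes every singleton discoverable, so $D_1$ follows from Theorem 4.1.

The *measure extension axiom* (MEA) says that, for each countable family of subsets of $[0,1]$, Lebesgue measure has a countably additive extension whose domain includes that family. Carlson [3] proved that ZFC + MEA is consistent if ZFC is. Gödel [6] proved the same for ZFC + CH.

**Theorem 4.5:** Let $n\ge2$.

(i) Under CH, Theorems 4.1–4.3 hold for arbitrary $\mathcal P$, with "countable" deleted from each condition (c). Moreover, $D_n$ is false.

(ii) Under MEA, $D_n$ is true, and the implication (b) ⇒ (a) of Theorem 4.1 fails for some uncountable $\mathcal P$.

Hence, if ZFC is consistent, it decides neither $D_n$ nor whether (a) ⇔ (b) in Theorem 4.1 holds for all $\mathcal P$.

*Proof:* The counterexamples above require only an obstruction and a ladder for its ideal. Under CH, Lemmas 3.3 and 3.4(b) supply these for arbitrary $\mathcal P$. This proves the first assertion.

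Now let $S=H$, and let $\mathcal P$ be a maximal ideal on $H$. In an $n$-quorum any two committees intersect, so the finitely many fields in one committee would cover $H$. Hence there is no $n$-quorum. Also, in any system in which all fields of $\mathcal P$ are discoverable, the premise of $D_n$ holds.

Under CH, there is such a system in which $H$ is not discoverable, so $D_n$ fails. Under MEA, Lemma A below gives $D_n$. Then $\mathcal P$ satisfies (b) but not (a). ■

**Lemma A:** MEA implies $D_n$ for every $n$.

*Proof:* see Appendix. ■

## 5. Separation Results

**Theorem 5:** Let $n\ge2$.

(1) In an $n$-scheme system, a finite set of hypotheses is discoverable if all its subsets of size at most $n$ are. The same holds for scheme-stable discovery. For truth-stable discovery it holds with $2n-1$ in place of $n$. None of these numbers can be lowered, even for countable systems.

(2) In some countable $n$-scheme system, every finite set of hypotheses is scheme-stably discoverable, but $H$ is not discoverable.

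(3) There is a countable family of fields whose discoverability guarantees that of $H$ in every $n$-scheme system, yet in some countable $n$-scheme system all the fields are scheme-stably discoverable and $H$ is not truth-stably discoverable.

*Proof:* (1) If $S$ is finite, its subsets of size at most $q$ carry a finite $q$-quorum: let $Q(s)$ consist of those containing $s$. If $|S|=q$, its proper subsets carry no $q$-quorum. Apply Theorems 4.1–4.3 with $q=n$ or $q=2n-1$.

(2) Let $\mathcal P$ consist of the finite sets. No finite subfamily covers $H$, so there is no $n$-quorum. Apply Theorem 4.1.

(3) Partition $H$ into infinite blocks $H_1,\dots,H_n$. Let the fields be the sets $(H-H_j)\cup\{s\}$, for $1\le j\le n$ and $s\in H$.

List $H$ as $s_0,s_1,\dots$. Let $Q(s_m)$ consist of those fields $(H-H_j)\cup\{s_i\}$ with $i\le m$ that contain $s_m$. Given $n$ hypotheses, let $s_i$ be the earliest. The other $n-1$ miss some block $H_j$, so $(H-H_j)\cup\{s_i\}$ belongs to all $n$ committees. Thus there is an $n$-quorum.

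Any finite subfamily involves only finitely many added hypotheses $s$. Choose from each block a hypothesis other than these. No field in the subfamily contains all $n$ choices, so there is no finite $n$-quorum. Apply Theorems 4.1 and 4.3. ■

These examples do not depend on any departure from classical logic. Read the hypotheses as the atoms of a propositional language. Under each standard, a method for a set of atoms yields one for all their Boolean combinations. So in (2), every finite set of sentences can be settled within an eventually fixed scheme, although the complete theory cannot be discovered.

## 6. Conclusion

Kelly and Glymour showed that an inquirer can reliably settle a question whose answer depends on her own conduct. We have asked how far such successes add up, and three morals emerge.

First, with finitely many schemes, overlap among specialties can do the work of a shared scheme. Our chairs know nothing about the possible worlds. They rely only on the pattern in which the fields intersect, and for countably many fields no weaker pattern gives a guarantee.

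Second, the overlap required does not increase steadily with the strictness of the standard. Truth-stability lies between the other two standards, yet for finite theories it requires overlap of order $2n-1$, where they require only $n$.

Third, unending revolution can be the price of breadth. By Theorem 5(3), every specialist may come to rest in a scheme while each reliable generalist, on some presentation, must change schemes forever.

Two questions remain open here. One is to find a criterion for arbitrary families of fields that is provably correct in ZFC. By Theorem 4.5, it must agree with the quorum condition under CH and be strictly weaker under MEA. The other is whether some form of combination survives when the world depends on the whole history of inquiry. Our chairs keep a specialist waiting while others are heard, and in that setting the wait may change the world to which the specialist returns.

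## Appendix

**Proof of Lemma 3.3:** Say that a subfamily $\mathcal P_0\subseteq\mathcal P$ *covers* $X\subseteq S^q$ if $X\subseteq\bigcup_{P\in\mathcal P_0}P^q$.

If a finite $\mathcal P_0$ covers $S^q$, then $Q(s)=\{P\in\mathcal P_0:s\in P\}$ is a finite $q$-quorum.

Suppose next that, for each $s\in S$, a finite $\mathcal P_s$ covers $\{s\}\times S^{q-1}$. List $S$ without repetition as $s_0,s_1,\dots$, and put
$$Q(s_m)=\{P\in\mathcal P_{s_0}\cup\dots\cup\mathcal P_{s_m}:s_m\in P\}.$$
Given $q$ hypotheses, let $s_i$ be the earliest. Some member of $\mathcal P_{s_i}$ contains them all and so belongs to all their committees. Thus $Q$ is a $q$-quorum.

Under the respective hypotheses of the lemma, we therefore have a set $X$ covered by no finite subfamily. In the first case $X=S^q$, and in the second $X=\{s\}\times S^{q-1}$ for some $s$. Enumerate $X$ as $(a_1(k),\dots,a_q(k))$, for $k\in\omega$, with every tuple occurring infinitely often. In the second case $a_1$ is constant.

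For each field $P$, put $B_P=\bigcap_j a_j^{-1}(P)$. No finite union of these sets is cofinite, so some maximal ideal $\mathcal I$ contains them all. Maximality gives (O2). It also gives (O1), since a maximal ideal containing a finite intersection contains one of its terms.

If $\mathcal P$ is countable, then (O1) and (O2) are witnessed by countably many members of $\mathcal I$. Restrict the functions to an infinite set meeting each of these finitely, and renumber. Both conditions now hold for Fin. ■

**Proof of Lemma 3.4(b):** Let $\Lambda$ be the set of labels. Use finite sequences over $\Lambda\cup\{0\}$ as data strings. For $x\in(\Lambda\cup\{0\})^\omega$, put $L_x=\{x[m]:m\ge1\}$, and call $x[1],x[2],\dots$ its *canonical text*.

The labelled sets are the $L_x$ for which $x$ has a last nonzero entry. That entry is the label. The unlabelled sets will be $L_{y_\alpha}$, for $\alpha<\omega_1$, built by a transfinite diagonalization of the usual kind.

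By CH, list $\mathcal I$ as $(A_\alpha)_{\alpha<\omega_1}$. The hypothesis of (L2) mentions only labelled sets, so we may also list the tuples satisfying it as $(W_1^\alpha,\dots,W_n^\alpha)_{\alpha<\omega_1}$. Repetitions are allowed in both lists.

Fix $\alpha$. Choose distinct $k_0,k_1,\dots$ so that each $A_\beta$ with $\beta\le\alpha$ contains only finitely many of them. Let $j_0,j_1,\dots$ cycle through $1,\dots,n$. Start with the empty sequence $p_0$. Given $p_i$, let $x$ consist of $p_i$, then $(k_i,j_i)$, then zeros. Since $L_x$ has type $j_i$, its canonical text has an initial segment in $W^\alpha_{j_i}$ of some length $m>|p_i|$. Put $p_{i+1}=x[m]$.

Let $y_\alpha=\bigcup_ip_i$. Its canonical text has infinitely many initial segments in each $W_j^\alpha$. This proves (L2).

For (L1), let $A=A_\beta$. Let $g_\alpha(m)$ be the first position after $m$ at which $y_\alpha$ is nonzero, with positions numbered from 0. Since $\beta$ is countable, there is a function $g$ that eventually dominates each $g_\alpha$ with $\alpha<\beta$.

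Define $\varphi_A$ by inspecting the longest datum $p$ seen so far. If $p$ has a last nonzero entry, at position $m$, with index in $A$, and $|p|>g(m)$, output that entry. Otherwise output $*$. On a text for any $L_x$, the datum $p$ is an initial segment of $x$ whose length tends to infinity. There are three cases.

- If $L_x$ is labelled, then $m$ is eventually constant, and $\varphi_A$ has the required limit.
- If $x=y_\alpha$ with $\alpha\ge\beta$, then the last nonzero entry of $p$ eventually has index outside $A$. The limit is $*$.
- If $x=y_\alpha$ with $\alpha<\beta$, then $m$ tends to infinity, so eventually $|p|\le g_\alpha(m)\le g(m)$. Again the limit is $*$. ■

**Proof of Lemma A:** We replace finite committees with committees of positive measure and let them vote. Weighted voting among learners is familiar from Pitt [12].

Identify $H$ with $\omega$, and assume the premise of $D_n$. For $r\in2^\omega$ and $i\in\{0,1\}$, put
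$$P_i(r)=\{s:r(s)=i\},\qquad R_i=\{r:P_i(r)\text{ is robustly discoverable}\}.$$
Then $R_0\cup R_1=2^\omega$. For $r\in R_i$ and $N\in\omega$, choose a method $\delta_{i,N,r}$ discovering $P_i(r)\cup\{0,\dots,N-1\}$.

The fair coin measure $\lambda$ on $2^\omega$ is Borel isomorphic to Lebesgue measure on $[0,1]$. So by MEA it has an extension $\mu$ that measures $R_0$, $R_1$, and the countably many sets
$$\{r\in R_i:\delta_{i,N,r}(\sigma)\text{ chooses }c\text{ and answers }v\text{ to }s\}.$$
Fix $i$ with $\rho=\mu(R_i)>0$, and put $R=R_i$ and $\varepsilon=2^{-n}\rho/4$.

*The committees.* For Borel sets $B$ we have $\mu(B\cap R)\le\lambda(B)$. By the Radon–Nikodym theorem, there is an integrable $h$ with $\mu(B\cap R)=\int_Bh\,d\lambda$ for all Borel $B$. Choose $N$ and a function $\psi$, depending only on the first $N$ coordinates, such that $\int|h-\psi|\,d\lambda\le\varepsilon$.

The members are the methods $\delta_{i,N,r}$, indexed by $r\in R$. The committees are
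$$Q(s)=\{r\in R:s<N\text{ or }r(s)=i\}.$$
Each member of $Q(s)$ discovers a set containing $s$.

An intersection of $n$ committees has the form $B\cap R$, where $B$ prescribes at most $n$ coordinates, all of them at least $N$. Such a $B$ is independent of $\psi$ under $\lambda$. Therefore
$$\mu(B\cap R)\ \ge\ \lambda(B)\int\psi\,d\lambda-\varepsilon\ \ge\ 2^{-n}(\rho-\varepsilon)-\varepsilon\ \ge\ \varepsilon.$$

*The method.* Simulate and serve the members as in Section 3.1. By induction on the stage, the members hold only finitely many different data sequences, and the set holding each is $\mu$-measurable. So the set of members making any given request and answer is measurable.

At each stage there is a scheme $c$ such that, in every committee, the members requesting $c$ have measure at least $\varepsilon/n$. Otherwise choose an offending committee for each $c$. Dividing the intersection of these $n$ committees according to requests would show that it has measure less than $\varepsilon$.

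Choose the least such $c$. For each $s$, one of the three truth values is given to $s$ by a set of members of $Q(s)$ who request $c$ and have measure at least $\varepsilon/(3n)$. Answer with the first such value. Then read a datum and serve all members requesting $c$.

*Correctness.* Suppose that this method errs about $s$ infinitely often on a presentation for some $f\in F$. At each such stage, a subset of $Q(s)$ of measure at least $\varepsilon/(3n)$ makes the same error and is served. Since $\mu$ is finite and countably additive, some $r$ belongs to infinitely many of these subsets.

That member is served infinitely often, so it receives a presentation for itself and $f$, by the first paragraph of the proof of Lemma 3.1. On this presentation it errs about $s$ infinitely often, although it discovers a set containing $s$. This is a contradiction, so the method discovers $H$. ■
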